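\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The Speed of Segregation in Noisy Schelling Games\\ with Continuous Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noisy versions of Schelling's model predict segregation in the long run, but the long run can be exponentially far away. Bil\`o et al.\ (IJCAI 2023) introduced Schelling games with real-valued types and raised the question of how the agents' behavior determines the strength of segregation. We show that a continuum of types can remove the exponential wait.

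We study their average type-distance swap game with $n$ agents on a regular graph. In each step, two random agents trade places according to the logit rule for their joint gain, so side payments are allowed. The types lie within distance $\kappa$ of the quantiles of a fixed smooth positive density. Let $\lambda$ be $\kappa$ plus the optimal cost per agent, and suppose that $\lambda$ is small. We prove that at noise level $\lambda^{1/9}$, on every regular graph and from every initial placement, the expected cost per agent, averaged over the first $n^4$ steps, is $O(\lambda^{1/9}\log(1/\lambda))$. On large toroidal grids with small $\kappa$, noise level $1/\beta$ yields time-averaged cost $O(\log\beta/\beta)$ within $\mathrm{poly}(\beta)\log n$ steps per agent, and this cost bound is tight up to the logarithm. In contrast, with two types there are regular graphs with vanishing optimal cost on which, at every noise level, the worst-case cost stays constant for exponentially many steps.
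\end{abstract}

\section{Introduction}
``Rome was not built in a day'', and neither are segregated neighborhoods. In the model of \citet{Sch71}, they arise from many individual moves by residents who like to live near similar people. The best-known rigorous support for this explanation comes from evolutionary game theory: if agents of two types trade homes and occasionally make mistakes, then in the long run the city is almost always strongly segregated \citep{You98,Zha04}. This is a statement about a stationary distribution. It does not say how long a mixed city stays mixed.

\citet{BBD23} replaced the discrete types by real numbers, which can stand for income, age or political position. They proved that equilibria exist in many cases, and that their quality varies enormously. In their simulations, agents who care about the average difference to their neighbors get stuck in states with \emph{hard borders}, along which very different agents live next to each other. They left open how to analyze such borders and, more generally, how much segregation a given behavior produces.

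We answer the latter question for the average type-distance game under the standard noisy swap rule. The answer depends on the types being continuous. With two types, a mixed city can be protected by a barrier that the agents need exponential time to cross. With a smooth continuum of types, one district can become slightly richer while another becomes slightly poorer, and this gradual movement gets around the barrier. As a consequence, if a regular graph admits a strongly segregated placement at all, then at a suitable noise level the agents find one in polynomial time, wherever they start.

\subsection{Model}
We use the \emph{Swap Average Type-Distance Game (S-ADG)} of \citet{BBD23} on a connected $\Delta$-regular graph $G=(V,E)$. There are $n=|V|$ agents with types $0\le t(1)\le\dots\le t(n)\le 1$, and $d(i,j)=|t(i)-t(j)|$. A \emph{strategy profile} is a bijection $\sigma\colon[n]\to V$. The cost of an agent is her average type-distance to her $\Delta$ neighbors. A swap of two agents is \emph{profitable} if it strictly lowers the cost of both, and a profile without profitable swaps is a \emph{swap equilibrium (SE)}.

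Let $c(\sigma)$ be the \emph{cost per agent}, i.e., the social cost divided by $n$, and let $\sigma^*$ minimize it. Since $c(\sigma)$ is the average type-distance across an edge, a small value means strong segregation. Define the potential
\[
\Phi(\sigma)=\frac1\Delta\sum_{\{u,v\}\in E}d(\sigma^{-1}(u),\sigma^{-1}(v))=\frac n2\,c(\sigma).
\]
Let $\sigma^{uw}$ arise from $\sigma$ by exchanging the agents $i,j$ on the nodes $u,w$, and put $\delta_{uw}(\sigma)=\Phi(\sigma^{uw})-\Phi(\sigma)$. Only edges with exactly one endpoint in $\{u,w\}$ change their length. Hence $\delta_{uw}$ is the sum of the cost changes of $i$ and $j$, and $|\delta_{uw}|\le 2d(i,j)$.

\paragraph{Noisy Swaps.} Fix $\beta>0$ and call $1/\beta$ the \emph{noise level}. In each step, a pair of distinct nodes $u,w$ is drawn uniformly at random, and their agents swap with probability
\[
\frac{1}{1+e^{\beta\delta_{uw}(\sigma)}}.
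\]
This is the logit rule for the joint gain of the pair, as in \citet{Zha04}. It describes a housing market in which one party can compensate the other. For the resulting profiles $\sigma_0,\sigma_1,\dots$ we study the \emph{time-averaged cost}
\[
\bar c_T=\frac1T\sum_{s=0}^{T-1}\E\,c(\sigma_s).
\]
Our upper bounds hold for every $\sigma_0$, so they apply to every window of $T$ consecutive steps.

\paragraph{Continuous Types.} Fix a three times continuously differentiable function $Q\colon[0,1]\to[0,1]$ with $Q'>0$. It is the quantile function of a distribution with a smooth positive density on an interval. The \emph{graininess} of the types is
\[
\kappa=\max_{i\in[n]}|t(i)-Q(i/n)|.
\]
For $Q(x)=x$, the \emph{evenly spaced} types $t(i)=i/n$ have $\kappa=0$, and $K$ equally frequent types $1/K,2/K,\dots,1$ have $\kappa\le1/K$. Independent samples from the distribution have $\kappa=O(\sqrt{\log n/n})$ with high probability. All hidden constants depend on $Q$ only, and in particular not on $G$, $\Delta$ or $\beta$.

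An \emph{$(m,\varphi)$-partition} of $G$ divides $V$ into \emph{districts} of at most $m$ nodes each, such that at most $\varphi|E|$ edges join different districts. We call these edges \emph{cut}. Districts appear only in the analysis.

\subsection{Related Work}
Strategic Schelling games go back to \citet{CLM18}. Convergence of improving moves was studied by \citet{EFL19}, existence and welfare of equilibria by \citet{AEG21}, and ordered discrete types by \citet{KKV22}. Our starting point is the work of \citet{BBD23}. They show that profitable swaps converge in the S-ADG on regular graphs and that its Price of Stability there is $1$, whereas its Price of Anarchy on graphs of maximum degree $\Delta$ is $\Theta(\Delta n)$. Their cost functions were recently transferred to coalition formation by \citet{HLS26}. These results bound the best and the worst equilibrium, and they do not say which states a random process reaches.

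For two types and noisy moves, \citet{You98} and \citet{Zha04} identify the segregated states as stochastically stable. \citet{BMR14} prove clustering together with exponentially slow mixing in related models on the grid, and the simulations of \citet{Bog07} do not reach full segregation in reasonable time. Without noise and from a random start, the size of the segregated regions has been related to the size of the neighborhoods on the ring \citep{BIKK12} and on the torus \citep{IKLZ17}. Waiting times that are independent of the network size are known for logit dynamics in coordination games in which one action has a sufficient advantage \citep{KY14}. In our setting no type has an advantage, and the population never changes.

For evenly spaced types, minimizing $c$ is the Minimum Linear Arrangement problem. Centralized algorithms achieve polylogarithmic approximation ratios \citep{FL07}, and we do not compete with them. Our subject is a fixed local rule, as in the analysis of the Metropolis process on planted bisection instances by \citet{JS98}.

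We borrow two ideas. The first is that a reversible Markov chain becomes \emph{locally stationary} long before it mixes. It was developed into an algorithmic tool by \citet{LMR24}, and Lemma~\ref{lem:local} is a version of their basic observation. The second is to expand the nonnegative expectation of a square by summation by parts. This underlies the inequality of \citet{Mer67} in statistical physics and the Bochner-type identities of \citet{BE85} and \citet{BCDP06}. What we add is a test function for which this expansion is negative unless the city is segregated.

\subsection{Our Contribution}
Our main result, Theorem~\ref{thm:main}, bounds the time-averaged cost of noisy swaps on every regular graph and from every initial profile, in terms of the noise level, the graininess and an arbitrary partition of the graph. Table~\ref{tab:overview} lists its consequences.

First, let $\lambda=c(\sigma^*)+\kappa$ be small. Then $n^4$ steps at noise level $\lambda^{1/9}$ give time-averaged cost $O(\lambda^{1/9}\log(1/\lambda))$. The degree is arbitrary, and the graph may consist of large expanders. To our knowledge, this is the first polynomial-time segregation guarantee for Schelling dynamics that covers all initial states and all regular graphs on which segregation is possible. Second, on large grids with small $\kappa$ the number of steps per agent is polynomial in $\beta$ and logarithmic in $n$. In both cases we determine the cost up to a factor of $\log\beta$. Turning off the noise at a random time then leads to an exact SE in which hard borders are rare.

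We also show that neither the noise nor the continuity of the types can be dropped. Our results concern the average type-distance and use side payments. We have not optimized the exponents, and they are too large for the bounds to apply to grids of the size used in simulations.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
Types & Noise & Graph & Steps & Cost per agent & Result\\
\midrule
evenly spaced & none & a cycle & any & $\ge 1/9$ & Prop.~\ref{prop:ring}\\
two & any & some regular & $\le e^{n/4}/2$ & $\Omega(1)$ & Thm.~\ref{thm:two}\\
\midrule
graininess $\kappa$ & $\lambda^{1/9}\le\frac12$ & every regular & $\ge n^4$ & $O(\lambda^{1/9}\log\frac1\lambda)$ & Cor.~\ref{cor:all}\\
$\kappa\le\beta^{-7}$ & $1/\beta\le\frac12$ & torus, $n\ge\beta^{11}$ & $\ge n\beta^{22}(\beta+\log n)$ & $O(\log\beta/\beta)$ & Cor.~\ref{cor:grid}\\
\bottomrule
\end{tabular}
\caption{Overview of the results. Costs are time-averaged and refer to the worst initial profile. Here $\lambda=c(\sigma^*)+\kappa$. In the first two rows, $c(\sigma^*)=O(1/n)$.}
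\label{tab:overview}
\end{table}

\section{Obstacles to Segregation}

\subsection{Games without Noise}
Continuous types alone do not rule out mixed equilibria, even if side payments are allowed.

\begin{proposition}\label{prop:ring}
On a cycle with $n=6p$ nodes and evenly spaced types, $c(\sigma^*)\le 2/n$, but there is a SE $\sigma$ with $c(\sigma)\ge1/9$ and $\delta_{uw}(\sigma)\ge0$ for all $u,w$.
\end{proposition}
\begin{proof}
The sorted order shows $c(\sigma^*)\le2/n$. For $j=1,\dots,p$ in turn, place the two triples of agents
\[
(3j-1,\ 3j-2,\ 3j)\qquad\text{and}\qquad(3p+3j-2,\ 3p+3j,\ 3p+3j-1)
\]
along the cycle. The edges between triples have total length $p(6p-2)/n$, so $c(\sigma)\ge1/9$.

Let $I_u$ be the interval spanned by the two types adjacent to node $u$. An agent of type $t$ with these neighbors pays $|I_u|/2+\dist(t,I_u)$. For agents $i,j$ on $u,w$ we thus have
\[
\delta_{uw}=\dist(t(j),I_u)+\dist(t(i),I_w)-\dist(t(i),I_u)-\dist(t(j),I_w)+d(i,j)\cdot\mathbf 1[\{u,w\}\in E].
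\]
The distance of an agent from her own interval is $1/n$ if she is in the middle of a triple, and $0$ otherwise. If $i$ and $j$ are adjacent, then at most one of them is a middle agent, and $d(i,j)\ge1/n$ gives $\delta_{uw}\ge0$. Now let them be non-adjacent. The interval of a middle agent contains only the types of her two neighbors. So if $i$ is a middle agent, then $\dist(t(j),I_u)\ge1/n$, and likewise for $j$. Again $\delta_{uw}\ge0$.
\end{proof}

\subsection{Games with Two Types}
Noise alone does not suffice either. On an $8$-regular toroidal grid whose side length is divisible by $4$, arrange types $0$ and $1$ in alternating stripes of width two. Every agent pays $3/8$, and every swap of different types has $\delta_{uw}\ge1/2$. So the pattern survives for at least $e^{\beta/2}$ steps in expectation. On other graphs, no choice of $\beta$ helps.

\begin{theorem}\label{thm:two}
There is a constant $c_0>0$ such that for infinitely many $n$ there is an S-ADG on a connected regular graph, with $n/2$ agents of each of the types $0$ and $1$ and with $c(\sigma^*)=O(n^{-2})$, that has the following property. For every $\beta>0$ and every $T\le e^{n/4}/2$, some initial profile has $\bar c_T\ge c_0$.
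\end{theorem}
\begin{proof}
Let $p\ge40$ be a multiple of $10$, and take four cliques $A_1,\dots,A_4$ of size $p$, so $n=4p$. Join $A_1$ to $A_2$, and $A_3$ to $A_4$, by $(p/10)$-regular bipartite graphs. Replace one edge in $A_1$ and one edge in $A_3$ by two disjoint edges between $A_1$ and $A_3$ on the same four nodes. The graph is connected and regular with $\Delta=1.1p-1$. Putting type $0$ on $A_1\cup A_2$ leaves two bichromatic edges, so $c(\sigma^*)=O(n^{-2})$. The pattern of types on the nodes is a Markov chain with stationary distribution $\pi\propto e^{-\beta\Phi}$.

Let $\beta\ge80$. Start from the pattern $\tau_0$ with type $0$ on $A_1\cup A_3$, which has $p^2/5$ bichromatic edges. A pattern $\tau$ that differs from $\tau_0$ on $j\le p/10$ nodes has at least
\[
p^2/5+j(p-j)-jp/10-2\ \ge\ p^2/5+0.8pj-2
\]
bichromatic edges. Hence its cost per agent is at least $1/12$. If also $j\ge p/10-1$, then $\Phi(\tau)-\Phi(\tau_0)\ge p/20$. A step changes $j$ by at most $2$, so the chain visits such a pattern before $j$ exceeds $p/10$. By stationarity, the probability of being at $\tau$ at a given time is at most $\pi(\tau)/\pi(\tau_0)$. So a visit within $T$ steps has probability at most $T2^{4p}e^{-\beta p/20}\le Te^{-p}\le1/2$. It follows that $\bar c_T\ge1/24$.

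Let $\beta<80$ and fix an edge $\{u,v\}$. If it is monochromatic, then $n/2$ swaps involving $u$ make it bichromatic, and each changes $\Phi$ by at most $2$. Each resulting pattern arises in at most $n/2$ ways. So under $\pi$ the edge is bichromatic with probability at least $1/(1+e^{160})$. This bounds $\bar c_T$ from below for a stationary start, and hence for some fixed start.
\end{proof}

\section{Convergence to Segregated States}\label{sec:main}
Despite these obstacles, the combination of noise and continuous types leads to low cost.

\begin{theorem}\label{thm:main}
Consider the S-ADG with types of graininess $\kappa$ on a regular graph with an $(m,\varphi)$-partition. For all $\beta\ge2$, all $T\ge1$ and every initial profile, noisy swaps satisfy
\[
\bar c_T=O\left(\frac{\log\beta}{\beta}+\beta\varphi+\beta^6\left(\kappa+\frac mn+m\sqrt{\frac{n(\beta+\log n)}{T}}\right)\right).
\]
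\end{theorem}

The idea is to raise all types in a district by a small amount that depends smoothly on the type, by trading with the rest of the city. Averaged over the two directions of this \emph{slide} and over all districts, the first-order effect on the potential vanishes. The second-order effect turns out to be negative and proportional to the average length of an edge. So a mixed city behaves like a saddle point, and a locally stationary distribution cannot concentrate there. The agents never need to perform a slide jointly: we detect the second-order effect through single swaps.

Put $\gamma=m/n$. Since $c\le1$, we may assume in this section that $\beta$ exceeds a sufficiently large constant and that $\beta^6(\kappa+\gamma)\le1$. In particular, $n\ge\beta^6$. We identify agent $i$ with her \emph{rank} $i/n$ in $X=\{1/n,2/n,\dots,1\}$ and write $\omega_u\in X$ for the agent on node $u$ in $\sigma$. As $Q'$ is bounded above and away from zero,
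\begin{equation}\label{eq:rank}
d(x,y)=O(|x-y|+\kappa)\qquad\text{and}\qquad|x-y|=O(d(x,y)+\kappa).
\end{equation}
It therefore suffices to bound the average rank distance
\[
\ell(\sigma)=\frac1{|E|}\sum_{\{u,v\}\in E}|\omega_u-\omega_v|.
\]
Let $\mu_s$ be the law of $\sigma_s$ and $\mu=\frac1T\sum_{s<T}\mu_s$. From now on $\E$ refers to $\sigma\sim\mu$, so $\bar c_T=\E\,c$.

\subsection{Local Stationarity}
Let $\pi\propto e^{-\beta\Phi}$ be the Gibbs distribution on profiles, and let $P_{uw}$ be the transition matrix of a step in which the pair $u,w$ is drawn. This step resamples $\sigma$ from $\pi$ conditioned on $\{\sigma,\sigma^{uw}\}$. Define
\[
\varepsilon_{uw}=\|\mu-\mu P_{uw}\|_{\mathrm{TV}},\qquad\varepsilon_{uu}=0,\qquad\varepsilon=\frac1{n^2}\sum_{u,w}\varepsilon_{uw}.
\]

\begin{lemma}\label{lem:local}
$\varepsilon\le\sqrt{n(\beta+\log n)/T}$.
\end{lemma}
\begin{proof}
The chain rule for relative entropy and Pinsker's inequality give
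\[
\KL(\mu_s\|\pi)-\KL(\mu_sP_{uw}\|\pi)=\KL(\mu_s\|\mu_sP_{uw})\ge2\|\mu_s-\mu_sP_{uw}\|_{\mathrm{TV}}^2.
\]
By convexity, the average of the left side over all pairs is at most $\KL(\mu_s\|\pi)-\KL(\mu_{s+1}\|\pi)$. These differences sum to at most $\KL(\mu_0\|\pi)\le\log n!+\beta n/2$. The claim follows from the Cauchy--Schwarz inequality and the convexity of the total variation distance.
\end{proof}

The noise also prevents the ranks of neighbors from being much closer than $1/\beta$.

\begin{lemma}\label{lem:short}
For $\xi>0$ and $F\subseteq E$, the expected number of edges $\{u,v\}\in F$ with $|\omega_u-\omega_v|\le\xi$ is $O(\beta\xi|F|+\beta\varepsilon|E|)$.
\end{lemma}
\begin{proof}
Fix $\{u,v\}\in F$ and a node $z\notin\{u,v\}$. If $|\omega_z-\omega_u|\le1/\beta$, then $\beta\delta_{uz}=O(1)$, so $P_{uz}$ performs the swap with probability at least some constant $c_1>0$. Hence
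\[
\mu(|\omega_z-\omega_v|\le\xi)+\varepsilon_{uz}\ \ge\ c_1\,\mu\big(|\omega_u-\omega_v|\le\xi,\ |\omega_z-\omega_u|\le1/\beta\big).
\]
Sum over $z$. In every profile, at most $2\xi n$ nodes $z$ satisfy $|\omega_z-\omega_v|\le\xi$, and at least $n/(2\beta)$ satisfy $|\omega_z-\omega_u|\le1/\beta$. Thus
\[
\mu(|\omega_u-\omega_v|\le\xi)=O\Big(\beta\xi+\frac\beta n\sum_z\varepsilon_{uz}\Big).
\]
Now sum over $F$, using that each node plays the role of $u$ at most $\Delta$ times.
\end{proof}

\subsection{Sliding a District}
We first choose the speed $g(x)$ at which rank $x$ slides. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and let
\[
g(x)=\chi(\beta x)\,\chi(\beta(1-x))\sqrt{x(1-x)/Q'(x)},\qquad\psi=(g^2Q')'.
\]
The function $g$ vanishes outside $[1/\beta,1-1/\beta]$, and $g'(x)=O\big((x(1-x))^{-1/2}\big)$. Write $\av{f}=\av{f(y)}_y=\frac1n\sum_{y\in X}f(y)$. Then
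\begin{equation}\label{eq:g}
g=O(1),\qquad g'=O(\beta^{1/2}),\qquad g''=O(\beta^{3/2}),\qquad\av{(g')^2}=O(\log\beta).
\end{equation}
The reason for this choice is that
\begin{equation}\label{eq:psi}
\psi(x)=1-2x\ \text{ on }[2/\beta,1-2/\beta],\qquad\psi=O(1)\ \text{ on }[0,1].
\end{equation}

Next we discretize the operator $f\mapsto gf'$. Let $L=\lfloor n/\beta^3\rfloor$ and $h=L/n=\Theta(\beta^{-3})$. Note that $\kappa,\gamma\le h$. For multiples $\xi$ of $1/n$, let $k(\xi)=\operatorname{sign}(\xi)\,n^2/(L(L+1))$ if $|\xi|\le h$, and $k(\xi)=0$ otherwise. Then $k$ is odd, $\frac1n\sum_\xi\xi k(\xi)=1$ and $\frac1n\sum_\xi|k(\xi)|\le2/h$. For $x,y\in X$ and $f\colon X\to\mathbb R$, define
\begin{align*}
a(x,y)&=k(y-x)\,g\big(\tfrac{x+y}2\big), & Df(x)&=\av{a(x,y)(f(y)-f(x))}_y,\\
\alpha(x)&=\av{a(x,y)}_y, & Mf(x)&=\av{2\alpha(y)\,a(x,y)(f(y)-f(x))}_y.
\end{align*}
We will often use that
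\begin{equation}\label{eq:a}
a=O(h^{-2}),\qquad\av{|a(x,y)|}_y=O(1/h),\qquad a(x,y)\ne0\ \Rightarrow\ |x-y|\le h\ \Rightarrow\ d(x,y)=O(h).
\end{equation}
Since $a(x,y)=-a(y,x)$, we can sum by parts:
\begin{equation}\label{eq:parts}
\av{Df}=-2\av{\alpha f}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $\eta=h\beta^{3/2}$. Uniformly on $X$, we have $2\alpha=g'+O(\eta)$ and $D^2Q+MQ=\psi+O(\eta)$. In particular, $\alpha=O(\beta^{1/2})$ and $\av{\alpha^2}=O(\log\beta)$.
\end{lemma}
\begin{proof}
Within distance $h$ of $0$ or $1$, the functions $g,\alpha,DQ,D^2Q,MQ$ and $\psi$ vanish. For all other $x$, the averages run over all $y=x+\xi$ with $|\xi|\le h$, so even powers of $\xi$ cancel against $k$. By \eqref{eq:g},
\begin{align*}
g(x+\tfrac\xi2)&=g(x)+\tfrac12g'(x)\xi+O(h\eta),\\
g(x+\tfrac\xi2)\big(Q(x+\xi)-Q(x)\big)&=(gQ')(x)\,\xi+\tfrac12(gQ')'(x)\,\xi^2+O(h^2\eta),\\
g(x+\tfrac\xi2)\big((gQ')(x+\xi)-(gQ')(x)\big)&=g(x)(gQ')'(x)\,\xi+O(h\eta).
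\end{align*}
Averaging against $k$ gives $2\alpha=g'+O(\eta)$, $DQ=gQ'+O(h\eta)$ and $D(gQ')=g(gQ')'+O(\eta)$. As $D$ increases the supremum norm by a factor of $O(1/h)$, we get $D^2Q=g(gQ')'+O(\eta)$. For $|x-y|\le h$ we have $2\alpha(y)=g'(x)+O(\eta)$, and so $MQ=g'DQ+O(\eta)=gg'Q'+O(\eta)$. Finally, $g(gQ')'+gg'Q'=\psi$.
\end{proof}

Let $q(s)=1-\tanh(s/2)$, so that $q(\beta\delta_{uw})$ is twice the probability of a swap. For a district $B$, define
\begin{align*}
Y_B(\sigma)&=\frac1n\sum_{u\in B}\sum_{w\in V}a(\omega_u,\omega_w)\,q(\beta\delta_{uw}(\sigma)),\\
\Gamma_B(\sigma)&=\frac1n\sum_{u\in B}\sum_{w\in V}a(\omega_u,\omega_w)\big(Y_B(\sigma^{uw})-Y_B(\sigma)\big).
\end{align*}
One can think of $Y_B$ as the rate at which swaps of similar agents push the types in $B$ upward, and of $\Gamma_B$ as the response of this rate to an upward slide. A positive $\Gamma_B$ means that sliding reinforces itself. By \eqref{eq:a}, each $u\in B$ contributes $\alpha(\omega_u)+O(h^{-1}\beta h)=O(\beta)$ to $Y_B$, so $Y_B=O(\beta m)$.

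To compute $\Gamma_B$, we freeze the rest of the city and linearize $q$. Fix $\sigma$, let $N_y(\sigma)\subseteq X$ be the set of neighbors of agent $y$, and put
\[
r_\sigma(y,x)=\frac1\Delta\sum_{z\in N_y(\sigma)}\big(d(x,z)-d(y,z)\big),\qquad\rho(x)=\av{a(x,y)\,r_\sigma(y,x)}_y.
\]
For a function of several variables, a subscript on $D$ or $M$ indicates the variable on which the operator acts. We write $v'\sim v$ for adjacent nodes. For an arbitrary, not necessarily injective, map $\zeta\colon V\to X$, let
\[
\Lambda_B(\zeta)=\sum_{v\in B}\bigg(\alpha(\zeta_v)-\frac\beta2\rho(\zeta_v)-\frac{\beta}{2\Delta}\sum_{v'\sim v}D_1d(\zeta_v,\zeta_{v'})\bigg).
\]

\begin{lemma}\label{lem:linear}
For every profile $\sigma$ and every district $B$,
\[
\Gamma_B(\sigma)=\sum_{u\in B}D_u\Lambda_B(\omega)+O\big(|B|\,(\beta^3h+\beta\gamma/h^2)\big).
\]
Moreover, $Y_B(\sigma^{uw})-Y_B(\sigma)=O(\beta)$ whenever $|\omega_u-\omega_w|\le h$.
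\end{lemma}
\begin{proof}
For $\zeta\colon V\to X$, define
\begin{align*}
e_v(\zeta,y)&=r_\sigma(y,\zeta_v)+\frac1\Delta\sum_{v'\sim v}\big(d(y,\zeta_{v'})-d(\zeta_v,\zeta_{v'})\big),\\
Z_\sigma(\zeta)&=\sum_{v\in B}\av{a(\zeta_v,y)\,q(\beta e_v(\zeta,y))}_y.
\end{align*}
If $a(\zeta_v,y)\ne0$, then $r_\sigma(y,\zeta_v)$ and $e_v(\zeta,y)$ are $O(h)$ by the triangle inequality. So each of the $|B|$ summands of $Z_\sigma$ is $O(\beta)$. We make three comparisons, each using \eqref{eq:a} and $|q'|\le1/2$.

\emph{(i) $Y_B(\sigma)=Z_\sigma(\omega)+O(\beta\gamma/h)$.} Indeed, $\delta_{vz}(\sigma)=e_v(\omega,\omega_z)$ unless $z\sim v$, in which case the two differ by $2d(\omega_v,\omega_z)/\Delta$. For each $v\in B$, this causes $\Delta$ errors of size $O(n^{-1}h^{-2}\beta h/\Delta)$.

\emph{(ii) If $|\omega_u-\omega_w|\le h$, then $Z_{\sigma^{uw}}(\zeta)=Z_\sigma(\zeta)+O(\beta\gamma/h)$ for all $\zeta$.} Fix $v$ and consider the agents $y$ with $a(\zeta_v,y)\neq0$. The swap changes $r_\sigma(y,\zeta_v)$ by $O(h)$ if $y$ is one of the two swapped agents, by $O(h/\Delta)$ if $y$ is one of their at most $2\Delta$ other neighbors, and not at all otherwise. So the summand of $v$ changes by $O(n^{-1}h^{-2}\beta h)$.

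\emph{(iii) Changing one coordinate $\zeta_z$ by at most $h$ changes $Z_\sigma(\zeta)$ by $O(\beta b(z))$,} where
\[
b(z)=\mathbf 1[z\in B]+|\{v\in B:v\sim z\}|/\Delta.
\]
Indeed, the summand of $v=z$ is $O(\beta)$ before and after the change. For $v\sim z$, each $e_v(\zeta,y)$ changes by $O(h/\Delta)$, so the summand of $v$ changes by $O(\beta/\Delta)$. No other summand changes. Note that $b\le2$ and $\sum_zb(z)\le2m$.

Let $|\omega_u-\omega_w|\le h$, and let $\omega^{u\to y}$ denote $\omega$ with coordinate $u$ set to $y$. Apply (i) to $\sigma$ and $\sigma^{uw}$, then (ii), and then (iii) with $z=w$. This gives
\[
Y_B(\sigma^{uw})-Y_B(\sigma)=Z_\sigma(\omega^{u\to\omega_w})-Z_\sigma(\omega)+O\big(\beta\gamma/h+\beta b(w)\big).
\]
By (iii) with $z=u$ and by $\gamma\le h$, this is $O(\beta)$, which is the second claim. Now multiply by $a(\omega_u,\omega_w)/n$ and sum over $w$. By \eqref{eq:a}, both error terms add up to $O(\beta\gamma/h^2)$. Since $\omega_w$ runs through $X$,
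\[
\Gamma_B(\sigma)=\sum_{u\in B}D_uZ_\sigma(\omega)+O(|B|\beta\gamma/h^2).
\]
Finally, write $q(s)=1-s/2+R(s)$, where $R(s)=O(|s|^3)$ and $R'(s)=O(s^2)$. Then
\[
Z_\sigma(\zeta)-\Lambda_B(\zeta)=\sum_{v\in B}\av{a(\zeta_v,y)\,R(\beta e_v(\zeta,y))}_y.
\]
Change $\zeta_u$ by at most $h$. The summand of $v=u$ is $O(\beta^3h^2)$ before and after the change. Each summand with $v\sim u$ changes by $O(h^{-1}(\beta h)^2\beta h/\Delta)=O(\beta^3h^2/\Delta)$. Hence $D_u(Z_\sigma-\Lambda_B)=O(\beta^3h)$.
\end{proof}

\subsection{Instability of Mixed States}
We now bound $\sum_B\Gamma_B$ from both sides. Under a locally stationary distribution, sliding cannot reinforce itself on average.

\begin{lemma}\label{lem:upper}
$\E\sum_B\Gamma_B\le O\big(n(\beta^3h+\beta m\varepsilon/h^2)\big)$.
\end{lemma}
\begin{proof}
Fix $B$, $u\in B$ and $w\ne u$. Let $p=q(\beta\delta_{uw}(\sigma))/2$ be the swap probability, abbreviate $a=a(\omega_u,\omega_w)$, $Y=Y_B(\sigma)$ and $Y'=Y_B(\sigma^{uw})$, and define
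\[
H_{uw}(\sigma)=a\,\big(2pY+2p(1-p)(Y'-Y)\big).
\]
Passing to $\sigma^{uw}$ turns $a$ into $-a$ and $p$ into $1-p$, and it exchanges $Y$ and $Y'$. Therefore
\[
(1-p)H_{uw}(\sigma)+pH_{uw}(\sigma^{uw})=2ap(1-p)(Y-Y')+2ap(1-p)(Y'-Y)=0.
\]
So $H_{uw}$ has mean zero under $\mu P_{uw}$. As $H_{uw}=O(\beta m/h^2)$, we obtain $\E H_{uw}=O(\beta m\varepsilon_{uw}/h^2)$.

If $a\ne0$, then $4p(1-p)=1-\tanh^2(\beta\delta_{uw}/2)=1-O(\beta^2h^2)$, and $Y'-Y=O(\beta)$ by Lemma~\ref{lem:linear}. The definitions of $Y_B$ and $\Gamma_B$ together with \eqref{eq:a} now give
\[
\frac1n\sum_{u\in B}\sum_{w\neq u}H_{uw}=Y_B^2+\tfrac12\Gamma_B+O(|B|\beta^3h).
\]
Take expectations, drop the nonnegative term $Y_B^2$, and sum over the districts.
\end{proof}

In a profile with many long edges, however, sliding does reinforce itself. Call an edge $\{u,v\}$ \emph{short} if $|\omega_u-\omega_v|\le2h$. Let $S(\sigma)$ be the fraction of all edges that are short, and $S'(\sigma)$ the fraction of all edges that are both short and cut.

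\begin{lemma}\label{lem:lower}
For every profile $\sigma$,
\[
\ell(\sigma)\le\frac{2}{\beta n}\sum_B\Gamma_B(\sigma)+O\left(\frac{\log\beta}\beta+\beta^2h+\frac{\kappa+\gamma}{h^2}+\beta^{1/2}S(\sigma)+\frac{S'(\sigma)}h\right).
\]
\end{lemma}
\begin{proof}
We evaluate $\sum_B\sum_{u\in B}D_u\Lambda_B(\omega)$ term by term. Every agent lives in exactly one district. So by \eqref{eq:parts}, the terms with $\alpha$ contribute $n\av{D\alpha}=-2n\av{\alpha^2}$. For the terms with $\rho$, we use \eqref{eq:parts} and the antisymmetry of $a$:
\[
n\av{D\rho}=-2n\av{\alpha\rho}=\sum_{y\in X}\av{2\alpha(x)\,a(y,x)\,r_\sigma(y,x)}_x=\frac1\Delta\sum_{\{u,v\}\in E}(M_1+M_2)d(\omega_u,\omega_v).
\]
An edge inside $B$ enters the last term of $\Lambda_B$ as $(D_1+D_2)d$, and $\sum_{u\in B}D_u$ acts on both of its endpoints. A cut edge enters as $D_1d$ in one district and as $D_2d$ in another, and in each of them only the endpoint inside the district is acted on. Altogether,
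\begin{equation}\label{eq:edges}
\sum_B\sum_{u\in B}D_u\Lambda_B(\omega)=-2n\av{\alpha^2}-\frac\beta{2\Delta}\sum_{\{u,v\}\in E}\mathcal K_{uv}d(\omega_u,\omega_v),
\end{equation}
where
\[
\mathcal K_{uv}=\begin{cases}D_1^2+D_2^2+M_1+M_2&\text{if $\{u,v\}$ is cut,}\\(D_1+D_2)^2+M_1+M_2&\text{otherwise.}\end{cases}
\]
Both operators increase the supremum norm by a factor of $O(h^{-2})$. So we may replace $d$ by $U(x,y)=|Q(x)-Q(y)|$ at a cost of $O(\kappa/h^2)$ per edge. Consider an edge whose agents have ranks $x>y$.

\emph{The edge is not short.} Then $\mathcal K_{uv}U(x,y)$ depends only on values $U(x',y')$ with $x'>y'$, where $U(x',y')=Q(x')-Q(y')$. The mixed terms $D_1D_2U$ vanish, and Lemma~\ref{lem:taylor} gives $\mathcal K_{uv}U(x,y)=\psi(x)-\psi(y)+O(\eta)$.

\emph{The edge is short and cut.} Since $U$ is Lipschitz, $D_iU=O(1)$ and $M_iU=O(\beta^{1/2})$ everywhere, for $i\in\{1,2\}$. Thus $\mathcal K_{uv}U(x,y)=O(1/h)$.

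\emph{The edge is short and not cut.} Here we use that both endpoints slide together. Let $W=(D_1+D_2)U$. We claim that $W(x',y')=O(h\beta^{1/2})$ whenever $|x'-y'|\le3h$. If $x'$ or $y'$ is within $h$ of $0$ or $1$, then $W(x',y')=0$. Otherwise, substituting $-\xi$ for $\xi$ in $D_2U$ shows that $W(x',y')$ equals
\[
\frac1n\sum_\xi k(\xi)\Big[g(x'+\tfrac\xi2)\big(U(x'+\xi,y')-U(x',y')\big)-g(y'-\tfrac\xi2)\big(U(x',y'-\xi)-U(x',y')\big)\Big].
\]
The two values of $g$ differ by $O(h\beta^{1/2})$. The two increments of $U$ are $O(h)$, and they differ by at most
\[
\big|(Q(x'+\xi)-Q(x'))-(Q(y')-Q(y'-\xi))\big|=O(h^2).
\]
So the bracket is $O(h^2\beta^{1/2})$, which proves the claim. Applying $D_1+D_2$ once more costs a factor of $O(1/h)$, and hence $\mathcal K_{uv}U(x,y)=O(\beta^{1/2})$.

As $\psi=O(1)$, in all three cases $\mathcal K_{uv}U(x,y)$ equals $\psi(x)-\psi(y)$ up to the stated error. By regularity, only an $O(1/\beta)$ fraction of the edges has an endpoint with rank outside $[2/\beta,1-2/\beta]$. So by \eqref{eq:psi}, the average of $\psi(x)-\psi(y)$ over all edges is $-2\ell(\sigma)+O(1/\beta)$. Using $|E|=n\Delta/2$ and $\av{\alpha^2}=O(\log\beta)$, the right side of \eqref{eq:edges} becomes
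\[
\frac{\beta n}2\left(\ell(\sigma)+O\Big(\frac{\log\beta}\beta+\eta+\frac\kappa{h^2}+\beta^{1/2}S(\sigma)+\frac{S'(\sigma)}h\Big)\right).
\]
The statement follows from Lemma~\ref{lem:linear} and $\eta\le\beta^2h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:short} gives $\E S=O(\beta h+\beta\varepsilon)$ and $\E S'=O(\beta h\varphi+\beta\varepsilon)$. Take expectations in Lemma~\ref{lem:lower} and insert these bounds and Lemma~\ref{lem:upper}. This yields
\[
\E\,\ell=O\left(\frac{\log\beta}\beta+\beta^2h+\beta\varphi+\frac{\kappa+\gamma+m\varepsilon}{h^2}\right).
\]
By \eqref{eq:rank}, $\bar c_T=O(\E\,\ell+\kappa)$. It remains to use $h=\Theta(\beta^{-3})$ and Lemma~\ref{lem:local}.
\end{proof}

\section{Quality of the Obtained States}

\paragraph{Regular Graphs.}
Theorem~\ref{thm:main} allows districts of linear size. This lets us read off a partition from a social optimum, which the agents need not know.

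\begin{corollary}\label{cor:all}
Consider the S-ADG on any regular graph, and let $\lambda=c(\sigma^*)+\kappa$. If $2\le\beta\le\lambda^{-1/9}$ and $T\ge n^4$, then $\bar c_T=O(\log\beta/\beta)$ from every initial profile. In particular, if $\lambda\le2^{-9}$, then $\beta=\lambda^{-1/9}$ gives $\bar c_T=O(\lambda^{1/9}\log(1/\lambda))$.
\end{corollary}
\begin{proof}
By \eqref{eq:rank}, $1/n\le\ell(\sigma^*)=O(\lambda)=O(\beta^{-9})$. Hence $\beta^9=O(n)$, and $m=\lceil n/\beta^7\rceil$ is $O(n/\beta^7)$. List the nodes in the order of their agents in $\sigma^*$, and cut the list after every $m$-th node, with a uniformly random offset. An edge whose endpoints are $j$ positions apart is cut with probability at most $j/m$. So some offset gives an $(m,\varphi)$-partition with $\varphi\le n\ell(\sigma^*)/m=O(\beta^{-2})$. Moreover, $\kappa\le\beta^{-9}$ and $\sqrt{n(\beta+\log n)/T}=O(1/n)$. Thus all terms in Theorem~\ref{thm:main} after the first are $O(1/\beta)$.
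\end{proof}

Consider a sequence of games on regular graphs with the same $Q$ and with $\kappa\to0$. Since always $\bar c_T\ge c(\sigma^*)$, we obtain a characterization: there are noise levels at which the time-averaged cost tends to zero in polynomial time, from all initial profiles, if and only if $c(\sigma^*)\to0$. By Theorem~\ref{thm:two}, this equivalence fails for two types.

\paragraph{Grids.}
If the graph has small districts, then the number of steps per agent hardly depends on its size. We state this for the topology that \citet{BBD23} use in their experiments.

\begin{corollary}\label{cor:grid}
Consider the S-ADG on the $8$-regular toroidal $\sqrt n\times\sqrt n$ grid. If $\beta\ge2$, $n\ge\beta^{11}$, $\kappa\le\beta^{-7}$ and $T\ge n\beta^{22}(\beta+\log n)$, then $\bar c_T=O(\log\beta/\beta)$ from every initial profile.
\end{corollary}
\begin{proof}
Cut the grid after every $\lceil\beta^2\rceil$-th row and column, and after the last row and column. This gives $m=O(\beta^4)$ and $\varphi=O(\beta^{-2})$. Again all terms in Theorem~\ref{thm:main} after the first are $O(1/\beta)$.
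\end{proof}

In both corollaries, the dependence of the cost on the noise level is tight up to the logarithm.

\begin{proposition}
Under the assumptions of Corollary~\ref{cor:all} or Corollary~\ref{cor:grid}, and for $\beta$ above a constant that depends only on $Q$, we have $\bar c_T=\Omega(1/\beta)$ from every initial profile.
\end{proposition}
\begin{proof}
In both cases $\kappa$, $m/n$ and $\varepsilon$ are $O(\beta^{-7})$, so the assumptions of Section~\ref{sec:main} hold. Apply Lemma~\ref{lem:short} with $F=E$ and $\xi=c_2/\beta$ for a small constant $c_2>0$. In expectation, at least half of the edges have rank distance above $\xi$. By \eqref{eq:rank}, these edges have type-distance $\Omega(1/\beta)$.
\end{proof}

\paragraph{Equilibria and Hard Borders.}
A period of noisy trading also selects good equilibria of the original game.

\begin{corollary}
Under the assumptions of Corollary~\ref{cor:all} or Corollary~\ref{cor:grid}, stop the noisy swaps at a uniformly random time in $\{0,\dots,T-1\}$, and then perform profitable swaps in any order. This ends in a SE $\sigma$ with expected cost per agent $O(\log\beta/\beta)$. For every $z>0$, the expected fraction of edges with type-distance at least $z$ in $\sigma$ is $O(\log\beta/(z\beta))$.
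\end{corollary}
\begin{proof}
The expected cost per agent at the stopping time is $\bar c_T$. Each profitable swap strictly decreases $\Phi=nc/2$, so the process ends in a SE of no larger cost. The second statement is Markov's inequality.
\end{proof}

\section{Conclusion}
We have shown that continuous types change the dynamics of Schelling games qualitatively. With two types, noisy swaps can stay far from a segregated optimum for exponentially long, at every noise level. With a smooth continuum of types, the same rule at a suitable noise level reaches vanishing cost in polynomial time on all regular graphs on which this is possible.

It would be interesting to find the best exponent in Corollary~\ref{cor:all}, and to treat the maximum type-distance and jump games, for which our use of the Gibbs distribution does not apply. Side payments are also essential to our proof, because it uses swaps between similar agents whose locations differ in quality. This suggests the following problem.

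\begin{question}
Suppose that each of the two agents applies the logit rule to her own gain, and that they swap only if both agree. For evenly spaced types on the torus and a uniformly random initial profile, is there a noise level at which the cost per agent tends to zero in polynomial time?
\end{question}

\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2021)]{AEG21}
A.~Agarwal, E.~Elkind, J.~Gan, A.~Igarashi, W.~Suksompong, and A.~A. Voudouris. Schelling games on graphs. \emph{Artificial Intelligence}, 301, 2021.

\bibitem[Bakry and \'Emery(1985)]{BE85}
D.~Bakry and M.~\'Emery. Diffusions hypercontractives. In \emph{S\'eminaire de Probabilit\'es XIX}, 1985.

\bibitem[Bhakta et~al.(2014)]{BMR14}
P.~Bhakta, S.~Miracle, and D.~Randall. Clustering and mixing times for segregation models on $\mathbb Z^2$. In \emph{SODA}, 2014.

\bibitem[Bil\`o et~al.(2023)]{BBD23}
D.~Bil\`o, V.~Bil\`o, M.~D\"oring, P.~Lenzner, L.~Molitor, and J.~Schmidt. Schelling games with continuous types. In \emph{IJCAI}, 2023. arXiv:2305.06819.

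\bibitem[B{\o}g(2007)]{Bog07}
M.~B{\o}g. Is segregation robust? MPRA Paper 8774, 2007.

\bibitem[Boudou et~al.(2006)]{BCDP06}
A.-S. Boudou, P.~Caputo, P.~Dai~Pra, and G.~Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{Journal of Functional Analysis}, 232, 2006.

\bibitem[Brandt et~al.(2012)]{BIKK12}
C.~Brandt, N.~Immorlica, G.~Kamath, and R.~Kleinberg. An analysis of one-dimensional Schelling segregation. In \emph{STOC}, 2012.

\bibitem[Chauhan et~al.(2018)]{CLM18}
A.~Chauhan, P.~Lenzner, and L.~Molitor. Schelling segregation with strategic agents. In \emph{SAGT}, 2018.

\bibitem[de~la Haye et~al.(2026)]{HLS26}
M.~de~la Haye, P.~Lenzner, F.~Soheil, and M.~Wunderlich. Metric hedonic games on the line. arXiv:2602.05888, 2026.

\bibitem[Echzell et~al.(2019)]{EFL19}
H.~Echzell, T.~Friedrich, P.~Lenzner, L.~Molitor, M.~Pappik, F.~Sch\"one, F.~Sommer, and D.~Stangl. Convergence and hardness of strategic Schelling segregation. In \emph{WINE}, 2019.

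\bibitem[Feige and Lee(2007)]{FL07}
U.~Feige and J.~R. Lee. An improved approximation ratio for the minimum linear arrangement problem. \emph{Information Processing Letters}, 101, 2007.

\bibitem[Immorlica et~al.(2017)]{IKLZ17}
N.~Immorlica, R.~Kleinberg, B.~Lucier, and M.~Zadimoghaddam. Exponential segregation in a two-dimensional Schelling model with tolerant individuals. In \emph{SODA}, 2017.

\bibitem[Jerrum and Sorkin(1998)]{JS98}
M.~Jerrum and G.~B. Sorkin. The Metropolis algorithm for graph bisection. \emph{Discrete Applied Mathematics}, 82, 1998.

\bibitem[Kanellopoulos et~al.(2022)]{KKV22}
P.~Kanellopoulos, M.~Kyropoulou, and A.~A. Voudouris. Not all strangers are the same: The impact of tolerance in Schelling games. In \emph{MFCS}, 2022.

\bibitem[Kreindler and Young(2014)]{KY14}
G.~E. Kreindler and H.~P. Young. Rapid innovation diffusion in social networks. \emph{Proceedings of the National Academy of Sciences}, 111, 2014.

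\bibitem[Liu et~al.(2024)]{LMR24}
K.~Liu, S.~Mohanty, P.~Raghavendra, A.~Rajaraman, and D.~X. Wu. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. In \emph{FOCS}, 2024. arXiv:2405.20849.

\bibitem[Mermin(1967)]{Mer67}
N.~D. Mermin. Absence of ordering in certain classical systems. \emph{Journal of Mathematical Physics}, 8, 1967.

\bibitem[Schelling(1971)]{Sch71}
T.~C. Schelling. Dynamic models of segregation. \emph{Journal of Mathematical Sociology}, 1, 1971.

\bibitem[Young(1998)]{You98}
H.~P. Young. \emph{Individual Strategy and Social Structure}. Princeton University Press, 1998.

\bibitem[Zhang(2004)]{Zha04}
J.~Zhang. Residential segregation in an all-integrationist world. \emph{Journal of Economic Behavior \& Organization}, 54, 2004.

\end{thebibliography}
\end{document}
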